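\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\top}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\hth}{\hat\theta}

\title{\bf Minimax multi-resolution subsampling for linear classification: an alternating law for repeated scans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent methods for massive data combine a small subsample with summary statistics of the remaining data. We ask how accurate any such combination can be. We study ridge-penalized linear classification with a fixed penalty and $n$ covariate vectors in the unit ball of $\R^d$. A procedure sees a pilot sample of size $r\ge\max(d,\log^3n)$, scans the data a fixed number $p$ of times in an arbitrary storage order, and has memory for about $r$ data points. For every convex loss with a Lipschitz derivative, we give a procedure whose distance from the full-data estimator is at most
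$$r^{-(p+1)/2}\,d^{-\lfloor p/2\rfloor/2}$$
up to logarithmic factors. It keeps a few points in full and many more at lower resolutions. Every second scan then gains a factor $\sqrt d$ over the known guarantee for gradient-corrected subsampling. For distance weighted discrimination and the squared hinge loss we prove that no procedure does better in the worst case, provided that the penalty is small enough, $d\ge\log^2n$, and $n/r$ exceeds a power of $\log n$. In this setting the result also determines the memory needed for root-$n$ estimation.
\end{abstract}

\section{Introduction}

Fitting a linear classifier to a massive data set is often limited by two resources: the number of times the data can be read, and the amount that can be kept from each reading. Subsampling saves on both. Methods such as local case-control sampling (Fithian and Hastie, 2014) and OSMAC (Wang, Zhu and Ma, 2018) use a pilot sample to choose $r$ informative points, and have an error of order $r^{-1/2}$. Alishahi et al.\ (2026) give optimal sample sizes for approximating penalized classification objectives by weighted subsamples.

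A second group of methods also uses the points that are not selected. Chen, Dette and Yu (2024) record summary statistics during the scan and combine them with the subsample, an approach they call multi-resolution subsampling. Su, Wang and Wang (2023) and Su and Wang (2024) show that full-data moments or gradients can improve the rate itself, so that $r\gg\sqrt n$ suffices for full efficiency in regular models. The gradient correction can be repeated, as in SVRG (Johnson and Zhang, 2013), DANE (Shamir, Srebro and Zhang, 2014) and the surrogate likelihood of Jordan, Lee and Yang (2019). For well-conditioned problems, the resulting guarantee is a further factor of about $r^{-1/2}$ per scan.

These results analyse particular summaries. They do not say what should be kept from a scan, or how much the best choice would gain. The published lower bounds that we know of address other questions. Those of Arjevani and Shamir (2015) and Lee et al.\ (2017) on rounds of communication restrict the form of the iterates. Those of Andoni et al.\ (2020), Li, Wang and Woodruff (2021) and Li, Lin and Woodruff (2023) allow arbitrary summaries, but concern a single pass.

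\textbf{Our contribution:} We determine the minimax error over \emph{all} procedures that use a pilot sample, $p$ scans and the memory of about $r$ data points. The setting is that of bounded covariates, a fixed and sufficiently small ridge penalty, fixed $p$, $\log^3n\le d\le r$ and $n/r$ at least a power of $\log n$. The loss has a Lipschitz derivative and a jump in its second derivative, as in distance weighted discrimination (DWD) and the squared hinge support vector machine. Up to logarithmic factors the answer is
\begin{equation}\label{eq:rate}
\varepsilon_p=r^{-(p+1)/2}\,d^{-\lfloor p/2\rfloor/2}.
\end{equation}
Thus the scans are not of equal value. They reduce the error alternately by $r^{-1/2}$ and by $(rd)^{-1/2}$.

The upper bound (Theorem~\ref{thm:up}) holds for every convex loss with a Lipschitz derivative. It replaces the two resolutions of Chen, Dette and Yu (2024), data points and summaries, by a whole ladder of resolutions. The lower bound (Theorem~\ref{thm:low}) places no restriction on the summaries or on the estimator. Corollary~\ref{cor} translates both into the memory needed for root-$n$ estimation.

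Several tools are borrowed. Our estimator combines the SVRG correction with the telescoping sum of multilevel Monte Carlo (Giles, 2008); Kahal\'e (2020) uses a related hierarchy of dimensions for integration. The lower bound follows the round elimination of Nisan and Wigderson (1993). It encodes tables by the Hadamard transform, as Li, Wang and Woodruff (2021) do, and Lemma~\ref{lem:ip} is in the spirit of lower bounds for the gap-Hamming problem (Chakrabarti and Regev, 2012). To our knowledge, the rate \eqref{eq:rate}, the two-norm recursion behind it and the matching construction are new.

\section{Problem setups}

\subsection{Linear classification}

Let $(X_i,Y_i)\in\R^d\times\{-1,+1\}$, $i=1,\dots,n$, be the data, and put $z_i=Y_iX_i$. Unless stated otherwise the data are fixed and arbitrary, and all randomness comes from the procedure. The full-data estimator $\hth$ minimizes
$$\hat R(\theta)=\frac1n\sum_{i=1}^n\phi(z_i^\T\theta)+\frac\lambda2\|\theta\|^2 .$$

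\begin{condition}\label{c1}
We have $\|z_i\|\le1$ for all $i$, and the penalty $\lambda>0$ is fixed. The loss $\phi$ is convex and differentiable, and $\dot\phi$ is $\kappa$-Lipschitz for some $\kappa>0$.
\end{condition}

\begin{condition}\label{c2}
We have $\dot\phi(0)<0$, and there are constants $t_0>0$, $c_0$, $c_1$ and $\Delta\ne0$ such that
$$\dot\phi(t_0+x)=c_0+c_1x+\Delta x_++O(x^2)\qquad\text{as }x\to0 .$$
\end{condition}

The logistic, DWD and squared hinge losses satisfy Condition~\ref{c1}. Condition~\ref{c2} is used only for the lower bound. It holds for the squared hinge loss $(1-t)_+^2$ with $t_0=1$ and $\Delta=-2$. It also holds for the DWD loss, whose derivative is $-\max(t,\gamma)^{-2}$, with $t_0=\gamma$ and $\Delta=2\gamma^{-3}$.

Throughout, $L=\log n$, and $C$ is a constant that may change from line to line. It may depend on $\phi$ and $\lambda$, and in the lower bound also on $p$.

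\subsection{A general subsampling framework}

An \emph{$(r,p)$-procedure} has three steps.
\begin{enumerate}
\item It chooses $r$ positions without looking at the data, for example at random, and receives the data points at these positions. This is the pilot sample.
\item It reads $z_1,\dots,z_n$ in this order $p$ times, and carries at most $rdL^4$ bits from each data point to the next.
\item It returns an estimate $\tilde\theta$.
\end{enumerate}
The pilot sample, the current position and random numbers are available free of charge, and computing time is not restricted.

Up to logarithmic factors, the memory is that of $r$ data points. It may hold a subsample, centroids, gradients, a Hessian matrix when $d\le r$, or anything else. The method of Chen, Dette and Yu (2024), with their recommended summaries, is an $(r,1)$-procedure.

\section{Subsampling on a ladder of resolutions}

\subsection{A multi-resolution estimate of the gradient}

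Draw the pilot sample uniformly with replacement. Let $\Sigma_0$ be its second moment matrix, and put
$$M=\Sigma_0+I/d,\qquad \|u\|_M^2=u^\T Mu .$$
The norm $\|\cdot\|_M$ measures the effect of a parameter error on the predictions. Since $\mathrm{tr}\,M\le2$, the $j$th largest eigenvalue of $M$ is at most $2/j$, and
\begin{equation}\label{eq:norms}
d^{-1/2}\|u\|\le\|u\|_M\le\sqrt2\,\|u\| .
\end{equation}

The \emph{resolutions} are $k=1,2,4,\dots,2^{\lceil\log_2d\rceil}$. Let $\Pi_k$ project on the leading $\min(k,d)$ eigenvectors of $M$, and let $\Pi_{1/2}=0$. Given a current estimate $\theta_c$, write $\psi_z(x)=\dot\phi(z^\T\theta_c+x)-\dot\phi(z^\T\theta_c)$ and
$$D_k(z,u)=\psi_z(z^\T\Pi_ku)\,\Pi_kz-\psi_z(z^\T\Pi_{k/2}u)\,\Pi_{k/2}z .$$
The sum over $k$ telescopes, so that
\begin{equation}\label{eq:tele}
\nabla\hat R(\theta_c+u)=\nabla\hat R(\theta_c)+\lambda u+\sum_k\frac1n\sum_{i=1}^nD_k(z_i,u).
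\end{equation}
To evaluate $D_k(z,\cdot)$ one needs only the margin $z^\T\theta_c$ and at most $k$ coordinates of $z$. We can therefore afford $r_k=\lceil rd/k\rceil$ points at resolution $k$. Let $\tilde g(u)$ be \eqref{eq:tele} with the $k$th average replaced by the mean over $r_k$ uniform draws, independently for each $k$. The summary statistic $\nabla\hat R(\theta_c)$ is computed exactly.

\begin{lemma}\label{lem:var}
Let Condition~\ref{c1} hold, let $\max(d,L^3)\le r\le n$, and let $n$ be large. There is an event $\mathcal E$, determined by the pilot sample, with $\pr(\mathcal E)\ge1-1/n$ and the following property. Given a pilot sample in $\mathcal E$, the error $\xi=\tilde g(u)-\nabla\hat R(\theta_c+u)$ satisfies, for all fixed $\theta_c$ and $u$,
$$\E\|\xi\|^2\le\frac{CL}{r}\|u\|_M^2,\qquad \E\|\xi\|_M^2\le\frac{CL^2}{rd}\|u\|^2 .$$
\end{lemma}

The two norms change places in this lemma, and this is the source of the alternation in \eqref{eq:rate}.

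\subsection{The procedure and its rate}

\begin{algo}\label{alg}
Let $\theta_0$ minimize the penalized loss of the pilot sample. Put $S=\lceil C_1L\rceil$, where $C_1$ is a large constant. For $t=1,\dots,p$, set $\theta_c=\theta_{t-1}$ and do the following.
\begin{enumerate}
\item \textbf{Scan.} Accumulate $\nabla\hat R(\theta_c)$, and collect the subsamples for $S$ independent copies $\tilde g_0,\dots,\tilde g_{S-1}$ of $\tilde g$.
\item \textbf{Update.} Starting from $u_0=0$, compute $u_{s+1}=u_s-(\lambda+\kappa)^{-1}\tilde g_s(u_s)$ for $s<S$. Set $\theta_t=\theta_c+u_S$.
\end{enumerate}
\end{algo}

Only selected points are projected, so a scan takes $O(nd+rd^2)$ operations up to logarithmic factors.

\begin{theorem}\label{thm:up}
Let Condition~\ref{c1} hold, let $\max(d,L^3)\le r\le n$, and let $n$ be large. For every data set, given a pilot sample in $\mathcal E$,
\begin{equation}\label{eq:rec}
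\E\|\theta_t-\hth\|^2\le\frac{CL^2}{r}\,\E\|\theta_{t-1}-\hth\|_M^2,\qquad
\E\|\theta_t-\hth\|_M^2\le\frac{CL^3}{rd}\,\E\|\theta_{t-1}-\hth\|^2 .
\end{equation}
Consequently, for every $p\ge1$,
$$\E\big(\|\theta_p-\hth\|^2\,1_{\mathcal E}\big)\le(CL^3)^p\,\varepsilon_p^2 .$$
For fixed $p$, Algorithm~\ref{alg} can be run as an $(r,p)$-procedure with the same final bound.
\end{theorem}

\section{Minimax optimality}

\subsection{The lower bound}

\begin{theorem}\label{thm:low}
Let Conditions~\ref{c1} and~\ref{c2} hold and fix $p\ge1$. There are $\lambda_0>0$, depending only on $\phi$, and $C$ such that the following holds if $\lambda\le\lambda_0/p$, $n$ is large and $L^2\le d\le r\le n/L^C$. For every $(r,p)$-procedure there is a data set for which
$$\pr\big(\|\tilde\theta-\hth\|\ge L^{-C}\varepsilon_p\big)\ge0.9 .$$
\end{theorem}

So the gradient correction is optimal for the first scan after the pilot, and the gain from lower resolutions appears in exactly every second scan.

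Now suppose that the data are an i.i.d.\ sample from a distribution on the unit ball, stored in an order that may depend on their values. Let $\theta^*$ minimize the penalized population risk.

\begin{corollary}\label{cor}
Let the assumptions of both theorems hold. There is a constant $C$ such that:
\begin{enumerate}
\item[(a)] If $r^{p+1}d^{\lfloor p/2\rfloor}\ge nL^C$, then $\sqrt n\,\|\theta_p-\hth\|\to0$ in probability and $\|\theta_p-\theta^*\|=O_P(n^{-1/2})$, uniformly over distributions and storage orders.
\item[(b)] If $r^{p+1}d^{\lfloor p/2\rfloor}\le n/L^C$, then for every $(r,p)$-procedure there are a distribution and a storage order with $\pr(\sqrt n\,\|\tilde\theta-\theta^*\|\ge L)\ge0.9$.
\end{enumerate}
\end{corollary}

For example, with two scans the threshold is $r\approx(n/d)^{1/3}$, whereas the guarantee for the repeated gradient correction requires $r\approx n^{1/3}$.

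\subsection{A chain of look-ups}\label{sec:chain}

The hard data sets encode a computation that alternates between short and long vectors of signs. Let $A=A(p)$ be a large constant, and define
$$K=2^m\in[rL^A,2rL^A),\qquad J=\Big\lfloor\frac{d}{4(p+1)m}\Big\rfloor,\qquad D=Jm .$$
Then $m\le2L$, $J\ge2$ and $D\ge d/C$. Split $\{1,\dots,D\}$ into $J$ groups of size $m$, and choose $\lceil K/J\rceil$ distinct nonempty subsets of each group. This gives sets $S_1,\dots,S_{K'}$ with $K\le K'\le2K$. Write $\chi_S(x)=\prod_{l\in S}x_l$.

We define independent \emph{inputs} $V_0,\dots,V_p$ and \emph{pointers} $P_0,\dots,P_p$.
\begin{itemize}
\item $V_0$ consists of a uniform $P_0\in\{\pm1\}^m$ and vectors $\nu_1,\dots,\nu_{n_0}\in\{\pm1\}^m$. Given $P_0$, all their entries are independent and $\E(\nu_l\mid P_0)=K^{-1/2}P_0$.
\item For odd $t$, $V_t$ is a uniformly random map from $\{\pm1\}^m$ to $\{\pm1\}^{2D}$, and $P_t=V_t(P_{t-1})$.
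\item For even $t\ge2$, $V_t$ consists of independent uniform vectors $\sigma_{c,j}\in\{\pm1\}^D$, for $c\le m$ and $j\le K'$. Write $P_{t-1}=(x,x')$ with $x,x'\in\{\pm1\}^D$. Then $P_t=\sgn(F_t)\in\{\pm1\}^m$, where
\begin{equation}\label{eq:F}
F_{t,c}=(K'D)^{-1/2}\sum_{j=1}^{K'}\chi_{S_j}(x)\,\sigma_{c,j}^\T x' .
\end{equation}
\end{itemize}
Each of $V_1,\dots,V_p$ has at least $KD$ random bits, which is too many to remember. Yet each can be carried by about $K$ distinct data points.

\begin{prop}[Embedding]\label{pro:emb}
Under the assumptions of Theorem~\ref{thm:low}, with $C$ large in terms of $A$, there are $n_0$ and a map from $(V_0,\dots,V_p)$ to data sets with the following properties.
\begin{enumerate}
\item[(i)] The data consist of fixed points followed by segments $p,p-1,\dots,0$ of fixed lengths. Segment $0$ lists $\nu_1,\dots,\nu_{n_0}$ after a fixed scaling. For $t\ge1$, each point of segment $t$ is a function of $V_t$ with at most $(2K+1)^{2D}$ possible values.
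\item[(ii)] Let $D_*$ be the length of $P_p$. There are a fixed block of $D_*$ coordinates and a number $a_*$ with $a_*\sqrt{D_*}\ge L^{-C}\varepsilon_p$ such that, with probability tending to one, this block of $\hth$ is within distance $a_*/10$ of $a_*P_p$.
\end{enumerate}
\end{prop}

\begin{prop}[One pointer per scan]\label{pro:hide}
Let $A$ be large enough, and apply an $(r,p)$-procedure to data with property (i). The probability that it outputs a vector of signs differing from $P_p$ in at most $D_*/25$ places tends to zero, uniformly over procedures.
\end{prop}

\section{Concluding remarks}

For DWD and the squared hinge loss, and within the range of Theorems~\ref{thm:up} and~\ref{thm:low}, one gradient and a ladder of subsamples are as good as any other use of the same memory, up to logarithmic factors.

The lower bound has three restrictions that matter. First, some condition like Condition~\ref{c2} is needed, since for a quadratic loss one scan gives $\hth$ when $d\le r$. The bound is not claimed for the logistic loss, for which Newton's method fits in memory and converges quadratically near $\hth$. Second, the storage order is adversarial. For i.i.d.\ data in their original order, a single pass can already be efficient in smooth problems (Frostig et al., 2015). Third, $\lambda$ and $p$ are fixed. We have not determined the dependence on $\lambda$ or the rate for $d>r$, and we have not tried to reduce the logarithmic factors.

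\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

Besides Hoeffding's inequality and Brouwer's fixed point theorem, we use four known results.
\begin{enumerate}
\item[(R1)] If independent positive semidefinite $d\times d$ matrices have norms at most $b$ and their means sum to $I$, then their sum dominates $I/2$ with probability at least $1-de^{-1/(8b)}$ (Tropp, 2012).
\item[(R2)] A law on $\{\pm1\}^N$ with Kullback--Leibler divergence $\mathcal K$ from the uniform law can be coupled with it so that the expected fraction of differing coordinates is at most $\{\mathcal K/(2N)\}^{1/2}$ (Marton, 1996).
\item[(R3)] An $N\times N'$ matrix of independent uniform signs has expected spectral norm at most $C(\sqrt N+\sqrt{N'})$ (Vershynin, 2018, Section 4.4).
\item[(R4)] If $\sqrt NZ$ is a sum of $N$ independent uniform signs, then $\pr(|Z|\le y)\le C(y+N^{-1/2})$, by the Berry--Esseen theorem.
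\end{enumerate}

\section{Proof of Lemma~\ref{lem:var}}

Let $\Sigma=n^{-1}\sum_iz_iz_i^\T$ and $\mu=32L/r$. Apply (R1) to the matrices $r^{-1}(\Sigma+\mu I)^{-1/2}(zz^\T+\mu I)(\Sigma+\mu I)^{-1/2}$ of the pilot points. Their norms are at most $1/(16L)$. Hence $\Sigma\preceq2\Sigma_0+\mu I$ with probability at least $1-1/n$. Call this event $\mathcal E$. As $r\ge d$, on $\mathcal E$ we have
\begin{equation}\label{eq:dom}
\Sigma\preceq32LM .
\end{equation}

Put $\Pi_k'=\Pi_k-\Pi_{k/2}$. These projections commute with $M$, and $\|\Pi_k'w\|_M^2\le4\|w\|^2/k$ for all $w$. Write
$$D_k(z,u)=\psi_z(z^\T\Pi_ku)\,\Pi_k'z+\{\psi_z(z^\T\Pi_ku)-\psi_z(z^\T\Pi_{k/2}u)\}\,\Pi_{k/2}z .$$
Since $\psi_z$ is $\kappa$-Lipschitz and vanishes at zero,
$$\|D_k\|\le C\big(|z^\T\Pi_ku|+|z^\T\Pi_k'u|\big),\qquad
\|D_k\|_M\le C\big(k^{-1/2}|z^\T\Pi_ku|+|z^\T\Pi_k'u|\big).$$
By \eqref{eq:dom} and \eqref{eq:norms}, the mean squares of these two quantities over the data are at most $CL\|u\|_M^2$ and $CL\|u\|^2/k$, respectively. The subsample means are independent and unbiased. Divide by $r_k\ge rd/k$ and sum over $k$. There are at most $CL$ resolutions and their sum is at most $4d$, which gives both bounds. \qed

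\section{Proof of Theorem~\ref{thm:up}}

Condition on a pilot sample in $\mathcal E$ and consider one scan. Let $v_s=\theta_c+u_s-\hth$, and let $\xi_s$ be the error of $\tilde g_s(u_s)$. We have $\nabla\hat R(\hth+v_s)=(\lambda I+H_s)v_s$, where $H_s=n^{-1}\sum_ih_{s,i}z_iz_i^\T$ with difference quotients $h_{s,i}\in[0,\kappa]$. With $\rho=\kappa/(\lambda+\kappa)<1$, this gives
$$v_{s+1}=B_sv_s-\frac{\xi_s}{\lambda+\kappa},\qquad B_s=\rho I-\frac{H_s}{\lambda+\kappa},\qquad 0\preceq B_s\preceq\rho I .$$

A product of $j$ such matrices, numbered $1,\dots,j$, has norm at most $\rho^j$ and satisfies
$$B_j\cdots B_1w=\rho^jw-\frac1{\lambda+\kappa}\sum_{i=1}^j\rho^{i-1}B_j\cdots B_{i+1}H_iw .$$
By \eqref{eq:dom}, $\|H_iw\|\le\kappa(w^\T\Sigma w)^{1/2}\le C\sqrt L\|w\|_M$. Together with \eqref{eq:norms}, this shows that for every realization and every $w$,
$$\|B_j\cdots B_1w\|_M\le C\sqrt L\,(1+j)\rho^j\,\|w\|_M .$$

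Let $\alpha_s=(\E\|v_s\|^2)^{1/2}$ and $\beta_s=(\E\|v_s\|_M^2)^{1/2}$, and let $\bar\alpha$ and $\bar\beta$ be their maxima over $s\le S$. The vector $u_s=v_s-v_0$ is independent of the subsamples used in $\tilde g_s$, so Lemma~\ref{lem:var} applies to $\xi_s$. Unrolling the recursion and using Minkowski's inequality gives
\begin{equation}\label{eq:ab}
\alpha_s\le\rho^s\alpha_0+C\sqrt{L/r}\;\bar\beta,\qquad
\beta_s\le C\sqrt L(1+s)\rho^s\beta_0+\frac{CL^{3/2}}{\sqrt{rd}}\,\bar\alpha .
\end{equation}
Take maxima over $s$. Since $r\ge L^3$, we can solve the two inequalities and obtain $\bar\alpha\le C\alpha_0$. Since $\alpha_0\le\sqrt d\,\beta_0$, it follows that $\bar\beta\le C\sqrt L\,\beta_0$. Choose $C_1$ so that $\sqrt L(1+S)\rho^S\le n^{-2}$. Then \eqref{eq:ab} at $s=S$ gives
$$\alpha_S\le\frac{CL}{\sqrt r}\,\beta_0,\qquad \beta_S\le\frac{CL^{3/2}}{\sqrt{rd}}\,\alpha_0,$$
which is \eqref{eq:rec}.

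Apply the two inequalities in \eqref{eq:rec} alternately, going backwards from $t=p$. The second is used $\lfloor p/2\rfloor$ times. By \eqref{eq:norms}, the conditional mean of $\|\theta_p-\hth\|^2$ is at most $2(CL^3)^pr^{-p}d^{-\lfloor p/2\rfloor}\|\theta_0-\hth\|^2$.

By strong convexity, $\lambda\|\theta_0-\hth\|$ is at most the norm of the pilot gradient at $\hth$. This gradient is an average of $r$ independent centred vectors, which are bounded because $\|\hth\|\le|\dot\phi(0)|/\lambda$. Hence $\E\|\theta_0-\hth\|^2\le C/r$, and the final bound follows.

It remains to count the memory. Each pair $(s,k)$ needs $O(rd)$ numbers, including the selected positions, so a scan stores $O(rdL^2)$ numbers. Project each $\theta_t$ on the ball of radius $|\dot\phi(0)|/\lambda$ in the norm in which it is next used, that is, in $\|\cdot\|_M$ if $p-t$ is odd and in $\|\cdot\|$ otherwise. The ball contains $\hth$, so this does not increase the error in that norm, and all stored numbers are bounded. Rounding them to $O(pL)$ bits changes each $\xi_s$ by at most $n^{-2p-2}(1+\|u_s\|)$, which is negligible in \eqref{eq:ab} and in the final bound. The total is $O(prdL^3)$ bits, which is less than $rdL^4$ for large $n$. \qed

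\section{Proof of Proposition~\ref{pro:emb}}

We first write the chain as a feed-forward network, and then make $\hth$ evaluate the network. Put $Q=L^3$.

\subsection{The network}

The network has $\Lambda=p+\lfloor p/2\rfloor$ layers, with states $X_i\in\R^{D_i}$ and $X_0=P_0$. Layer $i$ has $K_i$ units $(\Psi_j,w_j,o_j)$, and
$$X_i=N_i(X_{i-1},0),\qquad N_i(X,\tau)=K_i^{-1/2}\sum_{j=1}^{K_i}\Psi_j(w_j^\T X+\tau)\,o_j .$$
We show that the following hold with probability tending to one.
\begin{enumerate}
\item[(N1)] Each $\Psi_j(\ell)=\sum_q\gamma_q(\ell-b_q)_+$ is nonrandom and has compact support. It has at most $Q$ terms, and $|\gamma_q|,|b_q|\le Q$.
\item[(N2)] $\|w_j\|\le Q$ and $|w_j^\T X_{i-1}|\le Q$. Also $\|o_j\|\le Q\sqrt{D_i}$, $\|X_i\|\le Q\sqrt{D_i}$ and $\|\sum_jo_jo_j^\T\|\le Q^2K_i$.
\item[(N3)] If $\|X-X_{i-1}\|\le1/Q$ and $|\tau|\le1/Q$, then $\|N_i(X,\tau)-X_i\|\le Q\|X-X_{i-1}\|$.
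\end{enumerate}

For a set $S$ of at most $m$ coordinates, let $1_S$ be its indicator vector. If $x$ is a vector of signs and $h=1_S^\T x$, then $\chi_S(x)=(-1)^{(|S|-h)/2}$. For each $h\in\{-|S|,-|S|+2,\dots,|S|\}$ and $|\ell-h|\le1/4$, define
$$\Psi_S^0(\ell)=(-1)^{(|S|-h)/2},\qquad \Psi_S^1(\ell)=(-1)^{(|S|-h)/2}(\ell-h).$$
Let both functions vanish at distance $1/2$ or more from these values of $h$, and interpolate linearly in between. They satisfy (N1).

\emph{Odd $t$: from $P_{t-1}$ to $P_t$.} Use one unit for each $S\subset\{1,\dots,m\}$, with
$$\Psi=\Psi_S^0,\qquad w=1_S,\qquad o=K^{-1/2}\sum_{s\in\{\pm1\}^m}\chi_S(s)V_t(s).$$
Here $K_i=K$ and $D_i=2D$. By Fourier inversion the output is $V_t(P_{t-1})$. It does not change under the perturbations in (N3), because $\Psi_S^0$ is flat there. With probability tending to one all entries of all $o$ are at most $L$ in modulus, by Hoeffding's inequality. Also $\sum oo^\T=\sum_sV_t(s)V_t(s)^\T$, so (R3) and $2D\le K$ give the last bound in (N2).

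\emph{Even $t$: from $P_{t-1}=(x,x')$ to $F_t$.} For each $c\le m$ and $j\le K'$ use two units,
$$\Psi=\Psi_{S_j}^1,\qquad w=\Big(1_{S_j},\ \pm\frac{\sigma_{c,j}}{L\sqrt D}\Big),\qquad o=\pm L\sqrt{m/2}\;\mathbf e_c,$$
where $\mathbf e_c$ is the $c$th unit vector of $\R^m$. Here $K_i=2mK'$ and $D_i=m$. The input $V_t$ is independent of $P_{t-1}$. By the Hoeffding and Markov inequalities and (R4), with probability tending to one we have, for all $c$ and $j$,
$$|\sigma_{c,j}^\T x'|\le\frac{L\sqrt D}8,\qquad \Big\|\sum_j\chi_{S_j}(x)\sigma_{c,j}\Big\|\le L\sqrt{K'D},\qquad L^{-2}\le|F_{t,c}|\le L^2 .$$
Take $X=(x+y,x'+y')$ and $\tau$ as in (N3). The arguments of both units are within $1/4$ of $1_{S_j}^\T x$, where $\Psi_{S_j}^1$ is linear. The contributions of $y$ and $\tau$ cancel between the two units. The output is therefore \eqref{eq:F} with $x'+y'$ in place of $x'$, and it is within $\sqrt mL\|y'\|$ of $F_t$. This gives (N2) and (N3).

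\emph{Even $t$: from $F_t$ to $P_t$.} Use $m$ units with $w=\mathbf e_c$ and $o=\sqrt m\,\mathbf e_c$. Let $\Psi(\ell)=\sgn(\ell)$ for $1/(2L^2)\le|\ell|\le2L^2$ and $\Psi(\ell)=0$ for $|\ell|\ge3L^2$, and interpolate linearly. This layer is nonrandom. Properties (N1)--(N3) follow from the bounds on $F_{t,c}$.

The last state is $X_\Lambda=P_p$.

\subsection{The data}

Split $\theta$ into blocks $\theta^{(i)}\in\R^{D_i}$ for $i=0,\dots,\Lambda$, and scalar coordinates $\vartheta_1,\dots,\vartheta_\Lambda$ with unit vectors $e_1,\dots,e_\Lambda$. By the choice of $J$ this uses at most $d$ coordinates. Any others are zero in all data points. Put
$$\delta=(2Q)^{-\Lambda-1},\quad \delta_i=(2Q)^i\delta,\quad \pi=\delta Q^{-6},\quad n_0=\lfloor\pi n\rfloor,\quad \mu_i=\frac{\lfloor\pi n/K_i\rfloor}{n},\quad T=4t_0 .$$
Since $n\ge rL^C$, we have $\pi/2\le\mu_iK_i\le\pi$. Define the scales
\begin{equation}\label{eq:scales}
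a_0=\frac{n_0|\dot\phi(0)|}{n\lambda\sqrt{mK}},\qquad \eta_i=\frac{a_{i-1}}{4Q},\qquad a_i=\frac{|\Delta|\,\mu_i\sqrt{K_i}\,\eta_i}{4\lambda Q^2\sqrt{D_i}} .
\end{equation}
The $a_i$ decrease and $K_i\le4mK$, so $\sqrt{K_i}\,\eta_i\le C\pi$.

The data contain four kinds of points.
\begin{itemize}
\item The $n_0$ points $\nu_l/\sqrt m$, placed in block $0$.
\item For each layer $i$, unit $j$ and term $q$ of $\Psi_j$, we take $n\mu_i$ copies of each of
$$z_{jq}=\frac{t_0-\eta_ib_q}{T}e_i+\frac{w_j}{4Q}-\frac{\sgn(\Delta)\gamma_q\,o_j}{4Q^2\sqrt{D_i}},\qquad
\bar z_{jq}=\frac{t_0-\eta_ib_q}{T}e_i-\frac{w_j}{4Q}.$$
Here $w_j$ lies in block $i-1$ and $o_j$ in block $i$. Under (N2) these points are in the unit ball. Any point outside the ball is replaced by zero.
\item For each $i\ge1$, we take $n'=\lfloor n/(2\Lambda)\rfloor$ copies of an \emph{anchor} $s_ie_i$, with $s_i\in[0,1]$ chosen below.
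\item Zero vectors fill the remaining places.
\end{itemize}
The points of one layer have total mass at most $2\pi Q$, so all points fit. For $t\ge1$, the layer that depends on $V_t$ forms segment $t$. Each of its points is determined by at most $2D$ integers of modulus at most $K$. This proves (i).

Let $f_i$ be $-c_0/n$ times the sum of the nominal $e_i$-coordinates of the points of layer $i$. It is nonrandom, and $|f_i|\le C\pi Q$. Put
$$g_i(\vartheta)=\lambda\vartheta+(n'/n)\,\dot\phi(s_i\vartheta)\,s_i,$$
and choose $s_i$ so that $g_i(T)=f_i$. To see that this is possible, fix $s_*\in(0,1]$ with $\dot\phi(s_*T)<0$. At $s_i=0$ we have $g_i(T)=\lambda T>f_i$. At $s_i=s_*$ we have $g_i(T)<f_i$, if $\lambda\le\lambda_0/p$ with $\lambda_0$ small enough. The intermediate value theorem applies. By convexity, $g_i$ is increasing with slope at least $\lambda$.

\subsection{The location of the minimizer}

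Assume (N1)--(N3), and that the mean $\bar\nu$ of the $\nu_l$ satisfies $\|\sqrt K\bar\nu-P_0\|\le\delta/4$. By Chebyshev's inequality the latter fails with probability at most $16mK/(n_0\delta^2)$, which tends to zero.

Call $-n^{-1}\sum\dot\phi(z^\T\theta)z$, summed over a set of points, the \emph{force} of that set. The equation $\nabla\hat R(\theta)=0$ says that $\theta$ is a fixed point of the following continuous map $\Gamma$. It replaces $\theta^{(i)}$ by $\lambda^{-1}$ times the total force on block $i$. It replaces $\vartheta_i$ by $g_i^{-1}$ of the force of layer $i$ on $e_i$. We show that $\Gamma$ maps the compact convex set
$$\mathcal B=\big\{\|\theta^{(i)}-a_iX_i\|\le\delta_ia_i\ \ (0\le i\le\Lambda),\quad |\vartheta_i-T|\le\delta\eta_i\ \ (1\le i\le\Lambda)\big\}$$
into itself. Brouwer's theorem and uniqueness of the minimizer then give $\hth\in\mathcal B$.

Fix $\theta\in\mathcal B$ and a layer $i$. Put
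$$X=\frac{\theta^{(i-1)}}{a_{i-1}},\qquad \tau=\frac{t_0(\vartheta_i-T)}{T\eta_i},\qquad \ell_j=w_j^\T X+\tau .$$
Then $|\tau|\le\delta$, and
$$z_{jq}^\T\theta=t_0+\eta_i(\ell_j-b_q)+y_{jq}+O(Q\eta_i^2),\qquad |y_{jq}|\le\frac{|o_j^\T\theta^{(i)}|}{4Q\sqrt{D_i}} .$$
We have $\|\theta^{(i)}\|\le2Qa_i\sqrt{D_i}$, so \eqref{eq:scales} gives $|y_{jq}|\le\eta_i$. Hence the margins of $z_{jq}$ and $\bar z_{jq}$ are within $CQ\eta_i$ of $t_0$. We now bound the three components of the force of layer $i$.

\emph{On $e_i$.} The force is within $C\pi Q^2\eta_i$ of $f_i$. So the new value of $\vartheta_i$ is within $C\pi Q^2\eta_i/\lambda\le\delta\eta_i$ of $T$.

\emph{On block $i-1$.} The points $z_{jq}$ and $\bar z_{jq}$ have opposite components in this block, and their values of $\dot\phi$ differ by at most $CQ\eta_i$. So the force has norm at most $C\pi Q^2a_{i-1}$.

\emph{On block $i$.} Compact support of $\Psi_j$ implies $\sum_q\gamma_q=\sum_q\gamma_qb_q=0$. Thus the constant and linear terms in Condition~\ref{c2} cancel, and
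$$\sum_q\gamma_q\dot\phi(z_{jq}^\T\theta)=\Delta\eta_i\Psi_j(\ell_j)+\epsilon_j,\qquad
|\epsilon_j|\le CQ^2\Big(\frac{|o_j^\T\theta^{(i)}|}{Q\sqrt{D_i}}+Q^2\eta_i^2\Big).$$
By \eqref{eq:scales}, the main terms contribute the force $\lambda a_iN_i(X,\tau)$. The last bound in (N2) gives $(\sum_j\epsilon_j^2)^{1/2}\le CQ^2\sqrt{K_i}(Qa_i+Q^2\eta_i^2)$. Using that bound once more, the remainder has norm
$$\frac{\mu_i}{4Q^2\sqrt{D_i}}\Big\|\sum_j\epsilon_jo_j\Big\|
\le\frac{C\mu_iK_iQ}{\sqrt{D_i}}\,(Qa_i+Q^2\eta_i^2)
\le C\big(\pi Q^2+Q^5\sqrt{K_i}\,\eta_i\big)a_i\le C\pi Q^5a_i .$$

For $i\ge1$, block $i$ receives forces only from layers $i$ and $i+1$. By (N3), its new value is within $(Q\delta_{i-1}+C\pi Q^5)a_i\le\delta_ia_i$ of $a_iX_i$. On block $0$, the points $\nu_l/\sqrt m$ exert the force $\lambda a_0\sqrt K\bar\nu+O(\pi a_0\sqrt m)$. Adding the force of layer $1$, the new value is within $(\delta/4+C\pi Q^2)a_0\le\delta a_0$ of $a_0P_0$. Hence $\Gamma(\mathcal B)\subset\mathcal B$.

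Take $a_*=a_\Lambda$, and note that $\delta_\Lambda\le1/10$. Up to powers of $L$, we have $a_0=r^{-1/2}$, and the three kinds of layers multiply the scale by $(rd)^{-1/2}$, $r^{-1/2}$ and $1$. The last block has length $m$ if $p$ is even and $2D$ if $p$ is odd. In both cases $a_*\sqrt{D_*}\ge L^{-C}r^{-(p+1)/2}d^{-\lfloor p/2\rfloor/2}$, which proves (ii). \qed

\section{Proof of Proposition~\ref{pro:hide}}

The next lemma handles the even steps. There the long pointer is only approximately hidden, and the inner product \eqref{eq:F} could amplify what is known about it. The assumption on the unconditional second moment rules this out.

\begin{lemma}\label{lem:ip}
Let $U,U^\circ,W,W^\circ$ be random vectors in $\R^N$ such that $(U,U^\circ)$ and $(W,W^\circ)$ are independent given $\G$. Assume that $\|U\|=1$, $\E(U^\circ U^{\circ\T}\mid\G)=I/N$ and $\E(W^\circ W^{\circ\T}\mid\G)=I$. Assume also that, for some $\epsilon\le1$,
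$$\E\|U-U^\circ\|^2\le\epsilon,\qquad \E\|W-W^\circ\|^2\le\epsilon N,\qquad \E(U^\T W)^2=1 .$$
Then $\E\{U^\T(W-W^\circ)\}^2\le C\sqrt\epsilon$.
\end{lemma}

\begin{proof}
Let $\Pi$ project on the eigenvectors of $\E(UU^\T\mid\G)$ with eigenvalues above $2/N$. Put $U_1=\Pi U$ and $U_2=U-U_1$. Then $\E\|\Pi U^\circ\|^2=\E\,\mathrm{rank}(\Pi)/N\le\E\|U_1\|^2/2$, and Minkowski's inequality gives $\E\|U_1\|^2\le12\epsilon$. By conditional independence,
$$\E(U_1^\T W^\circ)^2\le12\epsilon,\qquad \E(U_2^\T W^\circ)^2\ge1-12\epsilon,\qquad \E\{U_2^\T(W-W^\circ)\}^2\le2\epsilon .$$
The last two bounds imply $\E(U_2^\T W)^2\ge1-C\sqrt\epsilon$. Since $\E(U_1U_2^\T\mid\G)=0$, the variables $U_1^\T W$ and $U_2^\T W$ are orthogonal. Their second moments sum to one, so $\E(U_1^\T W)^2\le C\sqrt\epsilon$. Now write $U^\T(W-W^\circ)=U_1^\T W-U_1^\T W^\circ+U_2^\T(W-W^\circ)$.
\end{proof}

\emph{Histories.} We may fix the random numbers of the procedure, including the pilot positions. For $t<p$, let the history $\G_t$ consist of
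\begin{itemize}
\item the pilot sample and the pointers $P_0,\dots,P_{t-1}$;
\item the memory states at the ends of all segments that are read before segment $t$ is read in scan $t+1$.
\end{itemize}
Define $\G_p$ in the same way, with the states from all $p$ scans. The output is a function of $\G_p$. We use three facts.

First, each component of $\G_t$ is a function of one input and of earlier components. So each event $\{\G_t=g\}$ is a product set, and the inputs are independent given $\G_t$.

Second, segment $t$ is not read between $\G_{t-1}$ and $\G_t$, because the segments are stored in decreasing order. So $\G_t$ is a function of $\G_{t-1}$ and of the inputs other than $V_t$.

Third, let $t\ge1$. Given the other inputs, $\G_{t-1}$ is determined by at most $p(p+1)$ memory states and $r$ points of segment $t$. So the mutual information between $V_t$ and $\G_{t-1}$ is at most $CrdL^4$.

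The input $V_t$ is a uniform array of at least $KD$ signs. Apply (R2) to its conditional law given $\G_{t-1}$, and average by Jensen's inequality. This gives a uniform array $V_t^\circ$, generated from $(\G_{t-1},V_t)$ and fresh randomness, which differs from $V_t$ in an expected fraction of at most
$$\omega=CL^{2-A/2}$$
of its entries. By the first two facts, $V_t^\circ$ is independent of $\G_t$.

\emph{Induction.} We construct uniform sign vectors $P_t^\circ$, independent of $\G_t$, and bound the expected fraction $\zeta_t$ of places where $P_t^\circ$ differs from $P_t$. Only the joint law of $(\G_t,P_t,P_t^\circ)$ matters. In step $t$ we may therefore regenerate $P_{t-1}^\circ$ from $(\G_{t-1},P_{t-1})$ and fresh randomness. The pointer $P_{t-1}$ is a function of $\G_{t-1}$ and $V_{t-1}$. Hence $(P_{t-1},P_{t-1}^\circ)$ and $(V_t,V_t^\circ)$ are independent given $\G_{t-1}$.

For $t=0$, the history depends on $V_0$ only through at most $r$ of the vectors $\nu_l$. Each of their entries carries information at most $1/K$ about $P_0$, and they are independent given $P_0$. So (R2) gives $\zeta_0\le(r/K)^{1/2}\le\omega$.

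For odd $t$, put $P_t^\circ=V_t^\circ(P_{t-1})$. As $P_{t-1}$ is part of $\G_t$, this vector is uniform and independent of $\G_t$. The pointer $P_{t-1}^\circ$ is uniform and independent of $(V_t,V_t^\circ)$, and it equals $P_{t-1}$ with probability at least $1-m\zeta_{t-1}$. Therefore
$$\zeta_t\le\omega+m\zeta_{t-1}.$$

For even $t\ge2$, let $N=K'D$ and write $P_{t-1}=(x,x')$. Put
$$U=N^{-1/2}\big(\chi_{S_j}(x)\,x'\big)_{j\le K'},\qquad W_c=(\sigma_{c,j})_{j\le K'},$$
so that $F_{t,c}=U^\T W_c$. Define $U^\circ$ from $P_{t-1}^\circ$ and $W_c^\circ$ from $V_t^\circ$ in the same way. We check the assumptions of Lemma~\ref{lem:ip} with $\G=\G_{t-1}$.
\begin{itemize}
\item The characters $\chi_{S_j}$ are orthonormal, so $\E(U^\circ U^{\circ\T}\mid\G)=I/N$. Clearly $\E(W_c^\circ W_c^{\circ\T}\mid\G)=I$.
\item Changing one entry of $x$ affects at most a fraction $m/D$ of the characters. Hence $\E\|U-U^\circ\|^2\le16m\zeta_{t-1}$.
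\item We have $\E\|W_c-W_c^\circ\|^2\le4m\omega N$.
\item Unconditionally, the unit vector $U$ is independent of $W_c$. Hence $\E(U^\T W_c)^2=1$.
\end{itemize}
Put $\epsilon=16m(\zeta_{t-1}+\omega)$ and $Z_c=U^\T W_c^\circ$. If $\epsilon\le1$, the lemma gives $\E(F_{t,c}-Z_c)^2\le C\sqrt\epsilon$.

The vector $U$ is determined by $\G_t$, and all its entries have modulus $N^{-1/2}$. So the $Z_c$ are independent normalized sums of $N$ uniform signs, and they are independent of $\G_t$. Let $P_t^\circ=(\sgn Z_c)_{c\le m}$, with ties broken at random. By (R4) and Chebyshev's inequality with $y=\epsilon^{1/6}$,
$$\zeta_t\le C(y+N^{-1/2})+C\sqrt\epsilon/y^2\le C\epsilon^{1/6}.$$
This bound is trivial if $\epsilon>1$.

In all cases $\zeta_t\le C\{m(\zeta_{t-1}+\omega)\}^{1/6}$. Since $m\le2L$ and $p$ is fixed, a large enough $A$ makes $\zeta_p$ tend to zero.

\emph{Conclusion.} The output is independent of $P_p^\circ$. By Hoeffding's inequality it differs from $P_p^\circ$ in at most $D_*/4$ places with probability at most $e^{-D_*/8}$. The vectors $P_p$ and $P_p^\circ$ differ in more than $D_*/5$ places with probability at most $5\zeta_p$. So the probability in the proposition is at most $e^{-D_*/8}+5\zeta_p$. It tends to zero because $D_*\ge m\to\infty$. \qed

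\section{Proofs of Theorem~\ref{thm:low} and Corollary~\ref{cor}}

Choose $A$ as in Proposition~\ref{pro:hide}, and draw the data as in Proposition~\ref{pro:emb}. Suppose that the event in (ii) occurs and that $\|\tilde\theta-\hth\|\le a_*\sqrt{D_*}/10$. Then the distinguished block of $\tilde\theta$ is within $a_*\sqrt{D_*}/5$ of $a_*P_p$. Each wrong sign contributes at least $a_*^2$ to the squared distance, so at most $D_*/25$ signs are wrong. By the two propositions,
$$\pr\big(\|\tilde\theta-\hth\|\le a_*\sqrt{D_*}/10\big)\to0$$
uniformly over procedures. For large $n$, some realization of the data therefore has the property stated in Theorem~\ref{thm:low}.

For part (a) of the corollary, apply Theorem~\ref{thm:up} conditionally on the stored data. The argument used for $\theta_0$ in its proof also gives $\E\|\hth-\theta^*\|^2\le C/n$.

For part (b), take a procedure for i.i.d.\ data and any fixed data set. Draw $n$ positions uniformly with replacement and sort them. The corresponding points are an i.i.d.\ sample, in a particular order, from the empirical distribution of the data set. For this distribution $\theta^*$ equals the $\hth$ of the fixed data set. A pilot sample and a scan of the new sample can be simulated from a pilot sample and a scan of the fixed data set, with the same memory. This yields an $(r,p)$-procedure for $\hth$, and Theorem~\ref{thm:low} applies. \qed

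\end{document}
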